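# Multicalibration from a Single Least-Squares Fit: Monotone Tree Ensembles versus Linear Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicalibration is usually obtained by correcting a predictor over many rounds. Jin, Ding, Ngo and Wu (2025) proposed to replace the rounds by one least-squares fit of a tree ensemble to a base score and $k$ group indicators. Their guarantee assumes *loss saturation*, which depends on the labels and can fail. We ask which fixed classes make one fit multicalibrated whatever the labels are. We measure error by Lipschitz tests of the prediction.

We construct a convex class of tree ensembles, monotone in the score, that needs no assumption on the labels. If the score has conditional density at most $B$ given the groups, every empirical minimizer has error at most $\epsilon$ with high probability after $e^{O(B/\epsilon)}\log k$ samples. The fit takes polynomial time for fixed $\epsilon$ and $B$. Linear classes behave very differently. Under any one feature distribution, the worst-case calibration error of finite-dimensional least squares or ridge regression equals, up to a universal constant factor, its distance from the nearest histogram. As a result, with $k$ independent balanced groups and small $\epsilon$, such a fit needs $\Omega(2^{(1-O(\epsilon\log(1/\epsilon)))k})$ dimensions to be $\epsilon$-multicalibrated for every labeling.

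## 1 Introduction

A risk score should mean the same thing in every subpopulation to which it is applied. Multicalibration (Hébert-Johnson et al., 2018) expresses this by asking that a predictor $h$ satisfy

$$\mathbb E[g(x)\,w(h(x))\,(y-h(x))]\approx 0$$

for each group indicator $g$ and each bounded test $w$. The condition refers to the predictor's own output, so fixing one violation can create others. Standard algorithms therefore iterate.

Jin et al. (2025) ask whether one ordinary regression can do the job. They fit an ensemble of depth-two trees to a base score $f_0(x)$ and the group memberships, with no rounding of the predictions. The method performs well in their experiments. Their theorem, however, assumes that a second fit would barely reduce the loss. They give a counterexample with constant $f_0$, and ask for an error bound in terms of the base predictor.

The difficulty is circular. A loss minimizer is multicalibrated if its class nearly contains every correction of it. Adding the corrections to the class produces a new minimizer, which needs new corrections. Convexity, which makes the fit a standard optimization problem, also forces us to add all mixtures. We show how a convex class can escape this circle, and that a linear class escapes it only by being close to a histogram.

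**Our results and contributions.** All results use the smooth multicalibration error of Definition 3.1.

- **One convex fit suffices when the score has a bounded density.** We give a convex class of tree ensembles that depends only on $k$, $\epsilon$ and $B$. If $f_0$ has conditional density at most $B$ given the groups, least squares over this class is $\epsilon$-multicalibrated with high probability from $e^{O(B/\epsilon)}\log k$ samples (Theorem 4.5). The labels are arbitrary. The predictor is deterministic, and it never reverses the order of two individuals with the same memberships.

- **Convexity has an exponential price.** With $k$ independent balanced groups and small $\epsilon$, suppose the population minimizer over a convex class is $\epsilon$-multicalibrated for every labeling. Then uniform convergence over the class needs $2^{\Omega(\min\{k,1/\epsilon\})}$ samples (Theorem 4.6).

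- **Linear classes must discretize.** Consider least squares or ridge regression on any finite set of features, under any one feature distribution. Its worst-case error over labelings is within a universal constant factor of its distance from a histogram whose cells nearly determine each group (Theorem 5.8). The constant does not depend on the features, their number or the distribution.

For a uniform score independent of $k$ independent balanced groups, and a small fixed $\epsilon$, the monotone class needs $O(\log k)$ samples. Every linear class with a guarantee for all labelings needs $\Omega(2^{0.9k})$ dimensions.

## 2 Related works

**Algorithms for multicalibration.** The algorithms of Hébert-Johnson et al. (2018) and Globus-Harris et al. (2023) are iterative. So are the recent methods that feed predictions back as features (Haimovich et al., 2026; Globus-Harris and Livni Navon, 2026). Unrestricted algorithms have sample complexity polynomial in $1/\epsilon$ (Collina et al., 2026; Noarov and Roth, 2026). We do not improve those rates. Our subject is the power of a single fit.

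**Multicalibration and loss minimization.** The closest positive result is that of Błasiok et al. (2023). They show that loss minimization over neural networks yields multicalibration at all but a few sizes, or with a size penalty. Their classes are not convex, and the exceptional sizes depend on the labels. We borrow their idea of building a class by composing corrections. On the negative side, Gopalan et al. (2023) show that single-index models over the groups cannot always be both calibrated and multiaccurate. Our lower bound allows arbitrary features, including trees of any depth.

**Binning and isotonic regression.** Histogram binning and isotonic regression are the classical one-step calibrators (Zadrozny and Elkan, 2001, 2002). They extend to disjoint groups by treating each group separately (see Denuit et al., 2026). Our class extends isotonic regression to overlapping groups. Gupta et al. (2020) show that distribution-free calibration on exact level sets requires a form of binning. Theorem 5.8 concerns a smooth error and one feature distribution, and it finds a single partition that serves all labelings.

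**Characterizations of conditional expectation.** An orthogonal projection that preserves positivity and constants is a conditional expectation (Bahadur, 1955; see also Andô, 1966). Theorem 5.8 is a dimension-free stability version of this fact. Kitaev (2024) studies almost idempotent channels under operator-norm hypotheses, whereas our hypotheses hold only on average. Our strategy of improving almost invariant sets is inspired by Kun (2016). We also use the self-correction of Blum et al. (1993), in the Fourier form of Bellare et al. (1996), and maximal lotteries (Fishburn, 1984). Testing a lottery against a combination of its own independent draws is an idea from committee selection (Cheng et al., 2020).

## 3 Preliminaries

Examples $(x,y)$ have labels $y\in[0,1]$, and $\nu$ denotes the distribution of $x$. Norms and inner products are taken under $\nu$. We write $s=f_0(x)\in[0,1]$ for the base score and $g=(g_1,\dots,g_k)\in\{0,1\}^k$ for the memberships. The whole population is the group $g_0\equiv1$. Groups are *independent and balanced* if $g$ is uniform on $\{0,1\}^k$.

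A predictor takes values in $[0,1]$ and has loss $\ell(h)=\mathbb E(y-h)^2$. The map $\operatorname{clip}$ is projection onto $[0,1]$. A *binary labeling* is a function $y:\mathcal X\to\{0,1\}$.

**Definition 3.1 (Smooth multicalibration error).** Let $W$ be the set of 1-Lipschitz functions from $[0,1]$ to $[-1,1]$. Following Gopalan et al. (2022), define

$$\operatorname{MC}(h)=\max_{0\le i\le k}\ \sup_{w\in W}\ \big|\mathbb E[g_i\,w(h)\,(y-h)]\big|.$$

Both $\ell$ and $\operatorname{MC}$ are 2-Lipschitz with respect to $\|\cdot\|_1$.

This error needs no discretization. It is at most the level-set error used by Jin et al., with $g_0$ counted as a group, so our lower bounds apply to that error too. Conversely, unbiased random rounding to multiples of $1/r$ gives level-set error at most $2r\operatorname{MC}(h)+1/r$. This holds because the linear interpolation of any signs on the grid is $2r$-Lipschitz.

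**Definition 3.2 (Concentration of the score).** For $\delta>0$, let

$$\kappa(\delta)=\mathbb E\Big[\sup_a\ \Pr(a\le s<a+\delta\mid g)\Big].$$

This quantity does not involve the labels. If $s$ has conditional density at most $B$ given $g$, then $\kappa(\delta)\le B\delta$. If $f_0$ is constant, then $\kappa(\delta)=1$.

Throughout, $C$ and $c$ are positive universal constants, and $a\lesssim b$ means $a\le Cb$.

## 4 A Convex Class of Tree Ensembles for Multicalibration

Each time we correct a predictor, we also shift it slightly along the score axis. A shift barely changes a function that is monotone in the score. After enough shifts, however, the earliest corrections have moved out of $[0,1]$. The class therefore stops growing.

Fix $\eta,\delta\in(0,1]$, and put $m=\lceil\eta^{-4}\rceil$ and $J=\lfloor1/\delta\rfloor+1$. Let $W_\eta\subset W$ be an $\eta$-net in the supremum norm. Piecewise linear functions on a grid give such a net with $\log|W_\eta|\lesssim1/\eta$. For $0\le i\le k$ and $w\in W_\eta$, define a *correction* and a *shift* by

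$$\Psi_{i,w}(u)=\operatorname{clip}\big(u+\eta\,g_i\,w(u)\big),\qquad
(\mathsf Du)(s,g)=\begin{cases}u(s-\delta,g)&s\ge\delta,\\0&s<\delta.\end{cases}$$

At each point, $\Psi_{i,w}(u)$ is a nondecreasing and $(1+\eta)$-Lipschitz function of the value of $u$.

Start from the stumps $\mathcal T_0=\{\mathbf 1[s\ge a]:a\in\mathbb R\}$. Set $\mathcal T_{j+1}=\Phi(\mathcal T_j)$, where

$$\Phi(\mathcal U)=\mathcal T_0\cup\Big\{\mathsf D\,\Psi_{i,w}\Big(\frac1m\sum_{l=1}^mT_l\Big):T_l\in\mathcal U,\ 0\le i\le k,\ w\in W_\eta\Big\}.$$

Our trees are $\mathcal T=\mathcal T_J$, and our class is their convex hull $\mathcal K=\operatorname{conv}(\mathcal T)$.

> **Algorithm 1: Multicalibration by one convex fit**
>
> **Input:** examples $(x_l,y_l)_{l\le n}$, base predictor $f_0$, groups, parameters $\eta,\delta$.
>
> 1. Form the features $(f_0(x_l),g(x_l))$.
> 2. Return any $\hat h\in\mathcal K$ that minimizes $\hat\ell(h)=\frac1n\sum_l(y_l-h(x_l))^2$.

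The analysis rests on four lemmas, proved in Appendices A and C.

**Lemma 4.1.** We have $\Phi(\mathcal T)=\mathcal T$. Each member of $\mathcal T$ is a $[0,1]$-valued decision tree of depth at most $2(m+1)^J$, and it is nondecreasing and right-continuous in $s$. For fixed $\eta$ and $\delta$, Algorithm 1 is a convex quadratic program of size polynomial in $n$ and $k$.

The first claim holds because anything nested inside $J$ shifts is never evaluated.

**Lemma 4.2.** If $u(s,g)\in[0,1]$ is nondecreasing and right-continuous in $s$, then $\|u-\mathsf Du\|_1\le\kappa(\delta)$.

The proof uses that $u$ rises by at most one in total for each membership vector.

**Lemma 4.3 (Saturation).** For every distribution, every $h\in\mathcal K$ and every correction,

$$\inf_{\mathcal K}\ell\le\ell(\Psi_{i,w}(h))+2\kappa(\delta)+2\eta^2.$$

To prove it, we sample $m$ trees from $h$, correct their average and shift the result.

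**Lemma 4.4.** If $n\ge C\eta^{-7}e^{2\eta/\delta}\log\frac{k+2}\beta$, then with probability at least $1-\beta$ an i.i.d. sample satisfies $\sup_{\mathcal K}|\hat\ell-\ell|\le\eta^2/2$.

Each application of $\Phi$ multiplies the Rademacher complexity by at most $1+\eta$ and adds a small term.

**Theorem 4.5 (One convex fit is multicalibrated).** For every distribution, any $h\in\mathcal K$ with $\ell(h)\le\inf_{\mathcal K}\ell+\zeta$ satisfies

$$\operatorname{MC}(h)\le\frac{\zeta+2\kappa(\delta)}{2\eta}+\frac{5\eta}2.\tag{1}$$

In particular, let $\epsilon,\beta\in(0,1)$ and $B\ge1$, and take $\eta=\epsilon/4$ and $\delta=\eta^2/B$. Suppose that $s$ has conditional density at most $B$ given $g$, and that the sample consists of

$$n\ge C\,\epsilon^{-7}e^{8B/\epsilon}\log\frac{k+2}{\beta}$$

i.i.d. examples. Then, with probability at least $1-\beta$, every output of Algorithm 1 satisfies

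$$\operatorname{MC}(\hat h)\le\epsilon\qquad\text{and}\qquad\ell(\hat h)\le\ell(\varphi\circ f_0)+\epsilon^2/16$$

for all nondecreasing $\varphi:[0,1]\to[0,1]$.

*Proof.* Fix $i$ and $w\in W_\eta$, and let $a=\mathbb E[g_iw(h)(y-h)]$. Clipping does not increase the loss, so

$$\ell(\Psi_{i,w}(h))\le\ell(h)-2\eta a+\eta^2.$$

Lemma 4.3 now gives $2\eta a\le\zeta+2\kappa(\delta)+3\eta^2$. Passing from $W_\eta$ to $W$ adds at most $\eta$ to $a$. Since $W=-W$, this proves (1).

Under the remaining assumptions, $\kappa(\delta)\le\eta^2$, and Lemma 4.4 gives $\zeta\le\eta^2$. Hence $\operatorname{MC}(\hat h)\le4\eta=\epsilon$. Finally, $s$ has no atoms, so $\varphi(s)$ is an $L^1$ limit of convex combinations of stumps. Thus $\inf_{\mathcal K}\ell\le\ell(\varphi\circ f_0)$. ∎

The exponential factor reflects a property of all convex classes. The following theorem is proved in Appendix C.

**Theorem 4.6 (The price of convexity).** Let the groups be independent and balanced under $\nu$, and let $0<\epsilon\le c$. Let $\mathcal K'$ be a convex class of predictors, closed in $L^2(\nu)$. Suppose its population loss minimizer has $\operatorname{MC}\le\epsilon$ for every binary labeling. Put $r=\min\{k,\lfloor c/\epsilon\rfloor\}$.

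Then, on $n\le2^r/20$ i.i.d. examples with independent fair-coin labels, $\mathbb E\inf_{\mathcal K'}\hat\ell\le1/10$. Every predictor has population loss at least $1/4$ on this distribution.

**Remark 4.7.** Lemma 4.3 takes the place of the saturation assumption of Jin et al. It yields a bound in terms of $f_0$, as they asked, although for a different class. Some change of class is necessary, because giving their XOR example an independent uniform score leaves their fit unchanged.

Any base predictor meets our density condition with $B=1/\rho$ once it is replaced by $(1-\rho)f_0+\rho Z$, where $Z$ is independent and uniform on $[0,1]$. The resulting predictor is then randomized.

## 5 Linear Classes Must Discretize

The class $\mathcal K$ is defined by constraints on the weights of its trees. We now ask whether a well-chosen linear span could do as well.

**Definition 5.1 (Linear smoother).** A *linear smoother* is a self-adjoint operator $S$ of finite rank on $L^2(\nu)$ with $0\preceq S\preceq I$. On a labeling $y$ it predicts $h_y=\operatorname{clip}(Sy)$. Its worst-case error $\operatorname{err}(S)$ is the supremum of $\operatorname{MC}(h_y)$ over binary labelings $y$.

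Least squares and ridge regression on finitely many features are linear smoothers. So is gradient descent on the squared loss, started at zero with a small step size and stopped at a fixed time. When $f_0$ has finite range, as it does on a sample, $f_0$ lies in the span of its stumps. The fit of Jin et al. is then an orthogonal projection. The operator $S$ may depend arbitrarily on $\nu$, $f_0$ and the groups.

Partitions below are finite, and their cells have positive mass. The *histogram* $E_{\mathcal P}$ replaces a function by its average on each cell of $\mathcal P$. We compare $\operatorname{err}(S)$ with

$$\Delta(S,\mathcal P)=\sup_{|f|\le1}\|Sf-E_{\mathcal P}f\|_1+\max_i\|g_i-E_{\mathcal P}g_i\|_1.$$

The next six lemmas are proved in Appendix B. They assume that $\mathcal X$ is finite, that $\nu$ has full support, and that for some $\epsilon>0$,

$$\langle y-h_y,h_y\rangle\le\epsilon\quad\text{and}\quad\langle y-h_y,1\rangle\le\epsilon\qquad\text{for all binary }y.\tag{2}$$

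Write $Rf$ for $Sf$ truncated to $[-1,1]$, and define

$$d(f)=\|f-Sf\|_1,\qquad\mathcal E(f)=\langle f,f-Sf\rangle,\qquad\mathcal E(\mathcal P)=\sum_{A\in\mathcal P}\mathcal E(\mathbf 1_A).$$

Here $d$ is a seminorm and $\mathcal E$ is a nonnegative quadratic form. If $|f|\le1$, then $\mathcal E(f)\le d(f)$.

**Lemma 5.2.** Let $|f|\le1$.

1. Each of $d(1)$, $\|Sf-Rf\|_1$, $\|Sf-Rf\|_2^2$, $\|(S-S^2)f\|_1$ and $d(Rf)$ is at most $C\epsilon$.
2. If $f\ge0$, then $\|(Sf)_-\|_1\le C\epsilon$.
3. We have $d(f)\le2\|f\|_1+C\epsilon$.
4. If $f$ is $\pm1$-valued, then $\|f-Rf\|_1$ and $d(f)$ are at most $\mathcal E(f)+C\epsilon$.

These bounds follow from expanding $\langle y-Sy,Sy\rangle$.

**Lemma 5.3.** Let $|f|,|f'|\le1$, $|t|\le1$ and $0<\gamma\le1$. Then

$$d(|f|)\lesssim d(f)+\epsilon,\qquad d(ff')\lesssim d(f)+d(f')+\epsilon,$$

$$d(\mathbf 1[f>t])\lesssim\frac{d(f)+\epsilon}\gamma+\nu(t<f\le t+\gamma).$$

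Thus the functions nearly fixed by $S$ nearly form an algebra. Random signs transfer this to partitions. We write $\mathcal P\vee\mathcal Q$ for the common refinement.

**Lemma 5.4.** We have $\mathcal E(\mathcal P\vee\mathcal Q)\lesssim\mathcal E(\mathcal P)+\mathcal E(\mathcal Q)+\epsilon$. If $|v|\le1$ is constant on the cells of $\mathcal P$, then $d(v)\lesssim\mathcal E(\mathcal P)+\epsilon$.

Errors grow under repeated refinement, so we need a way to reduce them. Let $\mathcal P(x)$ be the cell containing $x$, and let $\lambda_{\mathcal P}(x)=\log(1/\nu(\mathcal P(x)))$ measure how fine the partition is at $x$.

**Lemma 5.5 (Repair).** There is a universal constant $L$ such that every partition $\mathcal P$ admits a partition $\mathcal Q$ with

$$\mathcal E(\mathcal Q)\le L\epsilon\qquad\text{and}\qquad\mathbb E\min\{1,|\lambda_{\mathcal P}-\lambda_{\mathcal Q}|\}\lesssim\mathcal E(\mathcal P).$$

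The proof encodes the cells by random signs, applies $S$ and decodes the result.

A repair may lose a little mass, so alternating refinement and repair could cycle forever. The main step avoids iteration. It takes an optimal mixed strategy in a game where the finer partition wins at each point.

**Lemma 5.6 (A partition that cannot be split).** There is a partition $\mathcal P$ with $\mathcal E(\mathcal P)\le L\epsilon$ such that every $V\subseteq\mathcal X$ satisfies

$$\operatorname{cut}_{\mathcal P}(V):=\sum_{A\in\mathcal P}\min\{\nu(A\cap V),\nu(A\setminus V)\}\lesssim d(\mathbf 1_V)+\epsilon.$$

A level-set argument, as in Cheeger's inequality, extends this from sets to functions.

**Lemma 5.7.** For this partition and every $|f|\le1$, there is a function $|v|\le1$, constant on cells, with $\|Sf-v\|_2^2\lesssim\epsilon$.

**Theorem 5.8 (Calibrated linear smoothers are close to histograms).** For every feature distribution, every collection of $k\ge0$ groups and every linear smoother,

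$$\tfrac12\operatorname{err}(S)\le\inf_{\mathcal P}\Delta(S,\mathcal P)\le C\operatorname{err}(S).$$

*Proof.* For $h=E_{\mathcal P}y$, the residual has mean zero on each cell. Therefore

$$|\langle g_iw(h),y-h\rangle|=|\langle(g_i-E_{\mathcal P}g_i)w(h),y-h\rangle|\le\|g_i-E_{\mathcal P}g_i\|_1.$$

Also $\|h_y-h\|_1\le\|Sy-E_{\mathcal P}y\|_1$. Since $\operatorname{MC}$ is 2-Lipschitz, the first inequality follows.

For the second, fix $\epsilon>\operatorname{err}(S)$, so that (2) holds. Suppose first that $\mathcal X$ is finite, and take $\mathcal P$ from Lemma 5.6.

Let $|f|\le1$ with $E_{\mathcal P}f=0$, and take $v$ from Lemma 5.7. By Lemma 5.4,

$$\langle Sf,v\rangle=\langle f,Sv-v\rangle\le d(v)\lesssim\epsilon.$$

Hence $\|Sf\|_2^2\le\|Sf-v\|_2^2+2\langle Sf,v\rangle\lesssim\epsilon$. Lemma 5.2 then gives

$$\langle f,Sf\rangle=\|Sf\|_2^2+\langle f,(S-S^2)f\rangle\lesssim\epsilon.\tag{3}$$

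Now let $|f|,|u|\le1$ be arbitrary. Write $\bar f=E_{\mathcal P}f$ and $f^\perp=f-\bar f$, and likewise for $u$. Then

$$\langle u,Sf-\bar f\rangle=\langle u,S\bar f-\bar f\rangle+\langle S\bar u-\bar u,f^\perp\rangle+\langle u^\perp,Sf^\perp\rangle.$$

The first two terms are $O(\epsilon)$ by Lemma 5.4. The third is $O(\epsilon)$ by Cauchy–Schwarz for the form $S$ and by (3), applied to $u^\perp/2$ and $f^\perp/2$. Maximizing over $u$ gives $\|Sf-E_{\mathcal P}f\|_1\lesssim\epsilon$.

For general $\mathcal X$, approximate a basis of the range of $S$ by simple functions. This gives a partition $\mathcal F$ for which $S'=E_{\mathcal F}SE_{\mathcal F}$ is within $\epsilon$ of $S$ in operator norm. On the finite set of cells of $\mathcal F$, the smoother $S'$ satisfies (2) with $3\epsilon$. The finite case yields a partition $\mathcal P$ coarser than $\mathcal F$. Since $S'-E_{\mathcal P}=(S'-E_{\mathcal P})E_{\mathcal F}$, we again get $\|Sf-E_{\mathcal P}f\|_1\lesssim\epsilon$ for all $|f|\le1$.

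Finally, the labeling $y=g_i$ satisfies $\|y-h_y\|_1=\langle2g_i-1,y-h_y\rangle\le3\epsilon$. Thus $\|g_i-E_{\mathcal P}g_i\|_1\lesssim\epsilon$. Let $\epsilon$ decrease to $\operatorname{err}(S)$. ∎

A histogram that resolves many overlapping groups must have very small cells. Appendix B turns this into the following bounds, where $H_2$ is the binary entropy.

**Corollary 5.9.** There is a universal constant $C_0$ with the following property. Let $k\ge1$, $0<\epsilon\le1/(2C_0)$ and $\operatorname{err}(S)\le\epsilon$.

1. If the groups are independent and balanced, then
$$\operatorname{rank}S\ge\operatorname{tr}S\ge\tfrac14\,2^{(1-H_2(C_0\epsilon))k}.$$
2. Suppose $\nu$ is uniform on $n$ points, any two of which differ in at least $k/4$ groups. Then $\|Sy-y\|_1\le2C_0\epsilon$ for all $y\in[0,1]^n$.

By Hoeffding's inequality, $k\ge24\ln n$ independent balanced groups satisfy the second hypothesis with probability at least $1-1/n$. With that many groups, a linear smoother that is always multicalibrated on its training set must nearly memorize the labels. This remains true if its features were designed after seeing the unlabeled sample.

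## 6 Conclusion

One least-squares fit over a fixed convex class can guarantee multicalibration for arbitrary labels, provided the base score has a bounded conditional density. The number of samples grows only logarithmically with the number of groups. A linear smoother can offer a guarantee for all labelings only by approximating a histogram.

These results describe what is possible in principle, and we report no experiments. Our trees are extremely deep when $\epsilon$ is small, and the degree of the polynomial running time grows accordingly. The lower bounds let the labeling depend on the class. They do not exclude good performance on typical data, or methods that choose the class at random or by validation. We leave open whether Theorem 5.8 extends to the lasso or to logistic regression.

## A Omitted Proofs in Section 4

**Proof of Lemma 4.1.** Suppose two nonempty families $\mathcal U$ and $\mathcal U'$ have the same set of restrictions to $\{s<a\}$. By the definition of $\mathsf D$, the families $\Phi(\mathcal U)$ and $\Phi(\mathcal U')$ have the same restrictions to $\{s<a+\delta\}$. By induction from the vacuous case $j=0$, the families $\mathcal T_j$ and $\mathcal T_{j+1}$ have the same restrictions to $\{s<j\delta\}$. Since $J\delta>1$, we get $\mathcal T_{J+1}=\mathcal T_J$.

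Averaging, correcting and shifting all preserve the range $[0,1]$, monotonicity and right-continuity. A member of $\mathcal T$ is an expression with at most $(m+1)^J$ nodes. Each node needs at most one split on $s$ and one split on a group, which gives the depth bound.

On a sample, a stump nested inside $j$ shifts is evaluated only at the points $s_l-j\delta$. It therefore has at most $n+1$ behaviors. Each other node has $(k+1)|W_\eta|$ choices. For fixed $\eta$ and $\delta$, we can thus list all prediction vectors of $\mathcal T$ in polynomial time. Algorithm 1 is least squares over their convex hull. ∎

**Proof of Lemma 4.2.** Extend $u$ by zero to $s<0$. Then $u(\cdot,g)$ is the distribution function of a measure $\rho_g$ on $[0,1]$ of mass at most one, and $u-\mathsf Du=\rho_g((s-\delta,s])$. Hence

$$\mathbb E\big[|u-\mathsf Du|\ \big|\ g\big]=\int\Pr(a\le s<a+\delta\mid g)\,\rho_g(da).$$

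Bound the integrand by its supremum and average over $g$. ∎

**Proof of Lemma 4.3.** We use Maurey's sampling argument. Draw $m$ trees independently according to the weights of $h$, and let $\bar T$ be their average. At each point, $\mathbb E|\bar T-h|\le1/(2\sqrt m)\le\eta^2/2$. So some draw has $\|\bar T-h\|_1\le\eta^2/2$.

By Lemma 4.1, $T=\mathsf D\Psi_{i,w}(\bar T)$ belongs to $\mathcal T$. The correction is 2-Lipschitz, so Lemma 4.2 gives $\|T-\Psi_{i,w}(h)\|_1\le\kappa(\delta)+\eta^2$. The claim follows because $\ell$ is 2-Lipschitz. ∎

## B Omitted Proofs in Section 5

By rescaling, the estimates for $|f|\le1$ also apply to functions bounded by any universal constant.

**Proof of Lemma 5.2.** For binary $y$, put $h=h_y$ and $e=Sy-h$. Then

$$\langle y,(S-S^2)y\rangle=\langle y-h-e,h+e\rangle=\langle y-h,h\rangle+\langle y-h,e\rangle-\langle e,h\rangle-\|e\|_2^2.$$

Pointwise, $(y-h)e\le0$ and $eh=(Sy-1)_+$. By (2),

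$$\langle y,(S-S^2)y\rangle+\|(Sy-1)_+\|_1+\|Sy-\operatorname{clip}(Sy)\|_2^2\le\epsilon.\tag{4}$$

All three terms are nonnegative and convex in $y$. So (4) holds for every $y:\mathcal X\to[0,1]$.

Take $y=1$. Then (2) gives $\|1-h\|_1\le\epsilon$. The function $e_-$ is supported on $\{h=0\}$, which has mass at most $\epsilon$. By (4) and Cauchy–Schwarz, $\|e_-\|_1\le\epsilon$. It follows that $d(1)\le3\epsilon$. Since $(I-S)^2\preceq I-S$, also $\|1-S1\|_2^2\le\mathcal E(1)\le3\epsilon$.

For $|f|\le1$ and $y=(1\pm f)/2$, we have

$$(\pm Sf-1)_+\le2(Sy-1)_++|1-S1|.$$

With (4), this bounds $\|Sf-Rf\|_1$ and $\|Sf-Rf\|_2^2$.

The form $S-S^2$ is nonnegative. Applying (4) to $f_+$ and $f_-$ gives $\langle f,(S-S^2)f\rangle\le4\epsilon$. By Cauchy–Schwarz, $\langle u,(S-S^2)f\rangle\le4\epsilon$ for all $|u|\le1$. Thus $d(Sf)=\|(S-S^2)f\|_1\le4\epsilon$.

For any function $z$ and any $|u|\le1$,

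$$\langle Sz,u\rangle=\langle z,Ru\rangle+\langle z,Su-Ru\rangle\le\|z\|_1+\langle z,Su-Ru\rangle.$$

Taking $z=f$ gives $\|Sf\|_1\le\|f\|_1+C\epsilon$, which proves part 3. Taking $z=Sf-Rf$ and using Cauchy–Schwarz gives $\|Sz\|_1\lesssim\epsilon$. Hence $d(Rf)\le d(Sf)+d(z)\les\epsilon$, which completes part 1.

Part 2 follows from (4) and the identity $-Sf=(S(1-f)-1)+(1-S1)$. For part 4,

$$\|f-Rf\|_1=\langle f,f-Rf\rangle\le\mathcal E(f)+\|Sf-Rf\|_1,$$

and $d(f)\le\|f-Rf\|_1+\|Sf-Rf\|_1$. ∎

**Proof of Lemma 5.3.** Apply Lemma 5.2(2) to $|f|\pm f$. This gives $S|f|\ge|Sf|-e$ for some $e\ge0$ with $\|e\|_1\lesssim\epsilon$. Therefore $z=|f|-S|f|$ satisfies $\|z_+\|_1\le d(f)+C\epsilon$. Also $|\mathbb Ez|=|\langle|f|,1-S1\rangle|\lesssim\epsilon$. The first claim follows from $\|z\|_1=2\|z_+\|_1-\mathbb Ez$.

The second claim follows from the first, the triangle inequality for $d$, and the identities

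$$f^2=\int_{-1}^1|f-a|\,da-1,\qquad ff'=\Big(\frac{f+f'}2\Big)^2-\Big(\frac{f-f'}2\Big)^2.$$

For the third, let $u=((f-t)_+-(f-t-\gamma)_+)/\gamma$. The first claim gives $d(u)\lesssim(d(f)+\epsilon)/\gamma$. Moreover, $|\mathbf 1[f>t]-u|\le\mathbf 1[t<f\le t+\gamma]$. Apply Lemma 5.2(3) to this difference. ∎

**Proof of Lemma 5.4.** Since $\mathcal E$ is quadratic, any orthonormal random variables $(\xi_A)$ satisfy

$$\mathbb E\,\mathcal E\Big(\sum_A\xi_A\mathbf 1_A\Big)=\sum_A\mathcal E(\mathbf 1_A).\tag{5}$$

Let $\sigma$ assign independent uniform signs to the cells of $\mathcal P$, and view it as a function on $\mathcal X$. By (5) and Lemma 5.2(4), $\mathbb E\,d(\sigma)\le\mathcal E(\mathcal P)+C\epsilon$.

Define $\tau$ independently in the same way for $\mathcal Q$. The values of $\sigma\tau$ on the cells of $\mathcal P\vee\mathcal Q$ are orthonormal. Hence $\mathcal E(\mathcal P\vee\mathcal Q)\le\mathbb E\,d(\sigma\tau)$, and Lemma 5.3 gives the first claim.

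For the second claim, convexity lets us assume that $v$ is $\pm1$-valued. Write $v=\sigma\cdot(\sigma v)$. Each factor has the distribution of $\sigma$, so Lemma 5.3 applies again. ∎

**Proof of Lemma 5.5.** Suppose $\theta=\mathcal E(\mathcal P)>L\epsilon$. We construct $\mathcal Q$ with $\mathcal E(\mathcal Q)\le\theta/2$ and $\mathbb E\min\{1,|\lambda_{\mathcal P}-\lambda_{\mathcal Q}|\}\lesssim\theta$. Repeating this step and summing a geometric series proves the lemma. We take $L\ge1$, and no implied constant in this proof depends on $L$.

*Decoding.* For $\sigma\in\{\pm1\}^{\mathcal P}$, put $z_\sigma=R\sigma$. At each point $x$, expand in the characters $\chi_U(\sigma)=\prod_{A\in U}\sigma_A$:

$$z_\sigma(x)=\sum_{U\subseteq\mathcal P}\hat z_U(x)\chi_U(\sigma),\qquad\sum_U\hat z_U(x)^2\le1.$$

With expectations over uniform sign vectors, define

$$a_\sigma=\mathbb E_\tau[z_\tau z_{\sigma\tau}]=\sum_U\hat z_U^2\chi_U(\sigma),\qquad q=\mathbb E_\sigma a_\sigma^2=\sum_U\hat z_U^4,$$

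and $b_\sigma=|a_\sigma+\frac12|-|a_\sigma-\frac12|$. All these functions are bounded by one. Lemma 5.2 gives $d(z_\sigma)\lesssim\epsilon$ for every $\sigma$. By Lemma 5.3 and convexity,

$$d(q)\lesssim\epsilon\qquad\text{and}\qquad d(b_\sigma)\lesssim\epsilon.$$

These bounds do not involve $\theta$.

If $q(x)>3/4$, there is a unique $U(x)$ with $\hat z_{U(x)}(x)^2>3/4$. The other squared coefficients sum to less than $1/4$, so $a_\sigma(x)\chi_{U(x)}(\sigma)\ge1/2$. Consequently,

$$b_\sigma(x)=\chi_{U(x)}(\sigma)\qquad\text{for all }\sigma.\tag{6}$$

*Most points decode to their own cell.* Let

$$p(x)=\mathbb E_\sigma|\sigma(x)-z_\sigma(x)|=1-\hat z_{\{\mathcal P(x)\}}(x).$$

By (5) and Lemma 5.2(4), $\mathbb Ep\lesssim\theta$. So $N=\{p>1/40\}$ has mass $O(\theta)$. Outside $N$, we have $q\ge(39/40)^4>7/8$ and $U(x)=\{\mathcal P(x)\}$.

*The new partition.* Divide $(3/4,7/8]$ into $r$ equal intervals. One of them, $(t,t+\frac1{8r}]$, contains $q(x)$ with probability at most $\nu(N)/r$. Put $G=\{q>t\}$, which contains the complement of $N$. Lemma 5.3 gives $d(\mathbf 1_G)\lesssim r\epsilon+\theta/r$.

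Let $\mathcal Q$ consist of $G^c$ and the level sets of $U(\cdot)$ within $G$, omitting empty sets. Distinct characters are orthonormal. By (5), (6) and Lemma 5.3,

$$\mathcal E(\mathcal Q)=\mathcal E(\mathbf 1_{G^c})+\mathbb E_\sigma\mathcal E(\mathbf 1_Gb_\sigma)\lesssim r\epsilon+\theta/r.$$

Choosing first $r$ and then $L$ large enough makes this at most $\theta/2$.

For $A\in\mathcal P$, put $A'=\{x\in G:U(x)=\{A\}\}$. Then $A\triangle A'\subseteq N$. Each point lies in one set $A$ and at most one set $A'$, so $\sum_A\nu(A\triangle A')\le2\nu(N)$. Using $\min\{1,|\log u|\}\le2|u-1|$ with $u=\nu(A')/\nu(A)$, we obtain

$$\mathbb E\min\{1,|\lambda_{\mathcal P}-\lambda_{\mathcal Q}|\}\le\nu(N)+2\sum_A\nu(A\triangle A')\lesssim\theta.\qquad∎$$

**Proof of Lemma 5.6.** Call a partition *good* if $\mathcal E(\mathcal P)\le L\epsilon$. The good partitions form a finite set, which is nonempty by Lemma 5.5. Let $\phi$ be truncation to $[-2,2]$, and define

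$$\Gamma(\mathcal Q,\mathcal P)=\mathbb E_x\,\phi(\lambda_{\mathcal Q}(x)-\lambda_{\mathcal P}(x)).$$

This payoff is antisymmetric. By the minimax theorem, there is a distribution $\pi$ on good partitions such that $\mathbb E_{\mathcal P\sim\pi}\Gamma(\mathcal Q,\mathcal P)\le0$ for every good $\mathcal Q$. Since $|\phi(u)-\phi(v)|\le4\min\{1,|u-v|\}$, Lemma 5.5 implies

$$\mathbb E_{\mathcal P\sim\pi}\Gamma(\mathcal Q,\mathcal P)\lesssim\mathcal E(\mathcal Q)\qquad\text{for every partition }\mathcal Q.\tag{7}$$

Draw $\mathcal P_0,\mathcal P_1,\mathcal P_2$ from $\pi$ and $x$ from $\nu$, all independently. Write $\lambda_j=\lambda_{\mathcal P_j}(x)$.

*Independent draws are about equally fine.* Apply (7) to $\mathcal P_1\vee\mathcal P_2$. Its cell at $x$ lies inside both $\mathcal P_1(x)$ and $\mathcal P_2(x)$, so Lemma 5.4 gives

$$\mathbb E\,\phi(\max\{\lambda_1,\lambda_2\}-\lambda_0)\lesssim\epsilon.$$

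Condition on the sorted values $u\ge v\ge w$ of the three variables. By exchangeability, the conditional expectation is

$$\tfrac13\big(\phi(v-u)+\phi(u-v)+\phi(u-w)\big)=\tfrac13\phi(u-w).$$

Therefore

$$\Pr(|\lambda_1-\lambda_0|>1)\lesssim\epsilon.\tag{8}$$

*A draw cannot be split.* Assign an arbitrary set $V(\mathcal P)$ to each good partition. Put $V=V(\mathcal P_1)$, $\mathcal Q=\mathcal P_1\vee\{V,V^c\}$ and $\Lambda=\lambda_{\mathcal Q}(x)-\lambda_1\ge0$.

By Lemma 5.4, $\mathcal E(\mathcal Q)\lesssim d(\mathbf 1_V)+\epsilon$. By symmetry, $\mathbb E\phi(\lambda_1-\lambda_0)=0$. Hence (7) yields

$$\mathbb E\big[\phi(\lambda_1+\Lambda-\lambda_0)-\phi(\lambda_1-\lambda_0)\big]\lesssim\mathbb E\,d(\mathbf 1_V)+\epsilon.$$

The integrand is nonnegative. It is at least $\min\{1,\Lambda\}$ whenever $|\lambda_1-\lambda_0|\le1$. With (8), this gives

$$\mathbb E\min\{1,\Lambda\}\lesssim\mathbb E\,d(\mathbf 1_V)+\epsilon.$$

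On the smaller part of each split cell, $\Lambda\ge\log2$. So there is a universal $C_1$ such that, for every assignment $V(\cdot)$,

$$\mathbb E\big[\operatorname{cut}_{\mathcal P_1}(V)-C_1d(\mathbf 1_V)\big]\le C_1\epsilon.$$

Choose $V(\mathcal P)$ to maximize the bracketed expression for each $\mathcal P$. For some partition in the support of $\pi$, this maximum is at most $C_1\epsilon$. ∎

**Proof of Lemma 5.7.** Let $v$ equal a median of $Rf$ on each cell, and put $u=(Rf-v)_+/2\in[0,1]$. Lemmas 5.2–5.4 give $d(u)\lesssim\epsilon$.

Write $F(t)=\nu(u>t)$. For $t\ge0$, the set $\{u>t\}$ occupies at most half of each cell, so its cut equals $F(t)$. By Lemmas 5.6 and 5.3, there is a universal $C_2>1$ with

$$F(t)\le C_2\big(\epsilon/\gamma+F(t)-F(t+\gamma)\big)\qquad(t\ge0,\ 0<\gamma\le1).$$

Equivalently, $F(t+\gamma)\le(1-1/C_2)F(t)+\epsilon/\gamma$.

Fix an integer $r$ with $(1-1/C_2)^r\le1/8$. For $0<t\le1$, taking $r$ steps of size $\gamma=t/r$ gives

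$$F(2t)\le F(t)/8+r^2\epsilon/t.$$

Multiply by $t$ and integrate over $(0,1]$. The result is $\frac18\|u\|_2^2\le\frac1{16}\|u\|_2^2+r^2\epsilon$, so $\|u\|_2^2\lesssim\epsilon$.

The same argument applies to $(v-Rf)_+/2$. Thus $\|Rf-v\|_2^2\lesssim\epsilon$, and Lemma 5.2 lets us replace $Rf$ by $Sf$. ∎

**Proof of Corollary 5.9.** Let $C$ be the constant in Theorem 5.8 and put $C_0=8C$. Choose $\mathcal P$ with $\Delta(S,\mathcal P)\le\theta:=C_0\epsilon/4\le1/8$. For a cell $A$, write

$$p_{A,i}=\Pr(g_i=1\mid A),\qquad\iota_A=\frac1k\sum_{i=1}^k2p_{A,i}(1-p_{A,i}).$$

Then $\sum_A\nu(A)\iota_A\le\max_i\|g_i-E_{\mathcal P}g_i\|_1\le\theta$.

*Part 1.* By (5), $\mathcal E(\mathcal P)=\mathbb E\langle\sigma,(E_{\mathcal P}-S)\sigma\rangle\le\theta$. By Markov's inequality, the cells satisfying both $\mathcal E(\mathbf 1_A)\le\nu(A)/2$ and $\iota_A\le4\theta$ have total mass at least $1-2\theta-1/4\ge1/2$.

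On such a cell, each value of $g$ has conditional probability at most $2^{-k}/\nu(A)$. Subadditivity and concavity of entropy, with $\min\{p,1-p\}\le2p(1-p)$, give

$$k+\log_2\nu(A)\le H(g\mid A)\le kH_2(4\theta).$$

So there are at least $\frac122^{(1-H_2(4\theta))k}$ such cells. Their normalized indicators are orthonormal, and each contributes at least $1/2$ to the trace of $S$.

*Part 2.* In a cell with at least two points, two independent draws are distinct with probability at least $1/2$. Hence $\iota_A\ge1/8$ on every such cell. These cells have total mass at most $8\max_i\|g_i-E_{\mathcal P}g_i\|_1$, and $E_{\mathcal P}y=y$ elsewhere. Thus $\|Sy-y\|_1\le8\theta=2C_0\epsilon$. ∎

## C Statistical Cost of the Convex Fit

**Proof of Lemma 4.4.** For a class $\mathcal U$, let

$$\mathfrak R(\mathcal U)=\sup_{x_1,\dots,x_n}\mathbb E_\sigma\sup_{u\in\mathcal U}\frac1n\sum_l\sigma_lu(x_l),$$

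where the points range over $[0,1]\times\{0,1\}^k$ and the $\sigma_l$ are independent uniform signs. We use three standard facts. The first two are in Shalev-Shwartz and Ben-David (2014, Chapter 26).

- Taking a convex hull does not change $\mathfrak R$.
- Applying an $a$-Lipschitz map at each point multiplies the Rademacher average by at most $a$. The map may depend on the point.
- For $M$ classes with values in $[0,1]$, the complexity of their union exceeds the largest of their complexities by at most $\sqrt{2\log M/n}$. Indeed, each supremum has bounded differences $2/n$, so it is sub-Gaussian with variance proxy $1/n$.

Doob's maximal inequality gives $\mathfrak R(\mathcal T_0)\le2/\sqrt n$.

The class $\mathcal T_{j+1}$ is the union of $\mathcal T_0\subseteq\mathcal T_j$ and one class for each pair $(i,w)$. This makes $M=1+(k+1)|W_\eta|$ classes. In the class for $(i,w)$, we evaluate a member of $\operatorname{conv}(\mathcal T_j)$ at shifted points and apply $(1+\eta)$-Lipschitz maps. At points with $s<\delta$, the map is zero. Therefore

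$$\mathfrak R(\mathcal T_{j+1})\le(1+\eta)\mathfrak R(\mathcal T_j)+\sqrt{2\log M/n}.$$

Solving the recursion gives

$$\mathfrak R(\mathcal K)\le e^{\eta J}\,\frac{2+\eta^{-1}\sqrt{2\log M}}{\sqrt n}.$$

By symmetrization, contraction and McDiarmid's inequality, with probability at least $1-\beta$,

$$\sup_{\mathcal K}|\hat\ell-\ell|\le4\mathfrak R(\mathcal K)+\sqrt{\frac{\log(2/\beta)}{2n}}.$$

The lemma follows from $\eta J\le\eta/\delta+1$ and $\log M\lesssim\eta^{-1}\log(k+2)$. ∎

**Proof of Theorem 4.6.** Let $h_y$ denote the projection of a binary labeling $y$ onto $\mathcal K'$. Call $y$ *representable* if it is within $K\epsilon$ in $L^1$ of a member of $\mathcal K'$, where $K=256$. Each $y\in\{0,1,g_i,1-g_i\}$ is representable, because $\|y-h_y\|_1=\langle2y-1,y-h_y\rangle\le3\epsilon$.

*Thresholds.* Let $f\in\mathcal K'$, $t\in[0,1]$ and $y=\mathbf 1[f>t]$. Then

$$\mathbb E\big[|y-h_y|\,|f-t|\big]=\langle y-h_y,f-h_y\rangle+\langle y-h_y,h_y-t\rangle\le\epsilon.$$

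The first term is nonpositive by convexity, and the second is a calibration test. Hence, for $\gamma>0$,

$$\|y-h_y\|_1\le\epsilon/\gamma+\nu(|f-t|<\gamma).\tag{9}$$

*AND and OR.* Let $u$ and $u'$ be representable. By convexity, some $f\in\mathcal K'$ is within $K\epsilon$ of $(u+u')/2$. The set $N=\{|f-(u+u')/2|\ge1/8\}$ has mass at most $8K\epsilon$, and it contains $\{5/8<f<7/8\}$.

Divide $(5/8,7/8)$ into 16 equal intervals. Let $t$ be the midpoint of one that contains $f(x)$ with probability at most $K\epsilon/2$. With $\gamma=1/128$, inequality (9) shows that $\mathbf 1[f>t]$ is representable. This function equals $u\wedge u'$ outside $N$.

The interval $(1/8,3/8)$ handles $u\vee u'$ in the same way. So both $u\wedge u'$ and $u\vee u'$ are within $8K\epsilon$ of representable labelings.

*Random functions.* We assign a representable $u_F$ to each Boolean function $F$ of $g_1,\dots,g_j$, by induction on $j$. Constants are assigned to themselves. For $F=g_{j+1}F_1+(1-g_{j+1})F_0$, two ANDs and one OR give $u_F$ with

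$$\|u_F-g_{j+1}u_{F_1}-(1-g_{j+1})u_{F_0}\|_1\le24K\epsilon.$$

Let $e_j=\mathbb E_F\|u_F-F\|_1$, where $F$ is a uniformly random function of $j$ groups. The functions $F_0$ and $F_1$ have the same distribution, and their errors are counted on complementary sets. Hence $e_{j+1}\le e_j+24K\epsilon$.

For a random function $F$ of $r$ groups, we can therefore choose $f_F\in\mathcal K'$ with

$$\mathbb E\|f_F-F\|_1\le(24r+1)K\epsilon\le25Kc=1/20,$$

where we take $c=1/(500K)$.

*Fitting noise.* Couple $F$ with the sample as follows. On each observed value of $(g_1,\dots,g_r)$, let $F$ equal the label of the first example with that value. Use fresh coins on all other values.

Then $F$ is uniform and independent of the sample's features. Each label disagrees with $F$ with probability at most $n2^{-r}\le1/20$. Therefore

$$\mathbb E\inf_{\mathcal K'}\hat\ell\le\mathbb E\,\frac1n\sum_l|y_l-f_F(x_l)|\le\frac1{10}.\qquad∎$$
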